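# Tight Worst-Case Bounds for the Scenario-Based Heuristic in K-Adaptability with Nonnegative Costs and Log-Concave Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

The scenario-based heuristic for stochastic $K$-adaptability solves $L$ sampled deterministic problems and keeps the best $K$ of their solutions. If only the first-stage cost vector is random and its support is convex, scenario-optimal solutions are known to contain an optimal candidate set. We determine how well sampling finds one. We assume nonnegative costs, data affine in an $r$-dimensional log-concave random vector, and exact selection from the pool. For random first-stage costs, fixed $K$, and $r,L\to\infty$, the worst-case expected approximation ratio is $(1+o(1))/(1-L^{-1/r})$. Guaranteeing a ratio of $1.1$ therefore takes $11^{(1+o(1))r}$ samples. For all $K\le\min\{L,2^r\}$, the ratio is $\Theta(1+r/\Lambda)$, where $\Lambda=1+\ln(L/K)+\ln\min\{K,r\}+\sqrt{\ln K}$. Adding the solution of the mean scenario to the pool changes this to $\Theta(\min\{K,1+r/\Lambda\})$. If recourse costs are also random, the worst-case ratio for $K=1$ and uniform distributions is exactly $r+1$, whatever the sample size. All of these lower bounds use uniform distributions on polytopes.

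**Keywords:** Stochastic integer optimization, K-adaptability, Approximation ratio, Log-concave distributions

## 1 Introduction

Let $X\subseteq\{0,1\}^p$ be a set of first-stage solutions, and let $\omega$ be a random vector with values in $\Omega\subseteq\mathbb R^r$. The cost of $x\in X$ in scenario $\omega$ is

$$f(\omega,x)=c(\omega)^\top x+\min_{y\in\mathbb R^n}\{d(\omega)^\top y: Wy\ge h(\omega)-Tx\}. \tag{1}$$

Write $f^*(\omega)=\min_{x\in X}f(\omega,x)$ and $WS=\mathbb E[f^*(\omega)]$ for the wait-and-see value. For a pool $Q\subseteq X$, define

$$z_K(Q)=\min_{\mathcal X\subseteq Q:\ |\mathcal X|\le K}\ \mathbb E\Big[\min_{x\in\mathcal X}f(\omega,x)\Big]. \tag{2}$$

The $K$-adaptable problem with recourse of Aakash et al. (2026) has optimal value $z_K:=z_K(X)\ge WS$.

Those authors propose a *scenario-based heuristic*. It draws independent samples $\omega^1,\dots,\omega^L$, finds a minimizer $x(\omega^l)$ of $f(\omega^l,\cdot)$ for each, and solves (2) over

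$$Q_L=\{x(\omega^1),\dots,x(\omega^L)\}.$$

This pool lies in the set $X^*$ of solutions that are optimal in at least one scenario. Their Theorem 1 gives $z_K(X^*)=z_K$ when only $c$ is random and $c(\Omega)$ is convex. Their Proposition 1 shows that equality can fail when $h$ is random.

There are two natural ways to strengthen that theorem. One is to replace $X^*$ by a pool of moderate size at a moderate loss. The other is to allow the recourse cost $d$ to be random, a case that neither result covers. We determine how far each of these can go for nonnegative costs and log-concave distributions.

*Related literature.* Stochastic $K$-adaptability was developed by Buchheim and Pruente (2019) and Malaguti et al. (2022). It is closely related to segmentation problems (Kleinberg et al. 2004) and to solution portfolios. For the latter, Drygala et al. (2024) give a constant-factor algorithm for maximization over matroids with independent binary values. Pools of single-scenario solutions appear in Ahmed (2013), and Malaguti et al. (2026) select candidate sets from heuristically generated pools. Akchen and Mišić (2020) prove additive bounds for linear programs with sampled columns. Bertsimas et al. (2011) use the geometry of the uncertainty set to compare finite and full adaptability. Wallace (2000) explains that deterministic solutions do not pay for flexibility, an idea we use in Section 3.3. The closest results are the two statements of Aakash et al. (2026) above, neither of which bounds the ratio at a finite sample size. We know of no earlier tight bound on that ratio.

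*Our contributions.* We assume that $\omega$ has a log-concave density, that the data are affine in $\omega$, and that $f$ is finite and nonnegative. A *first-stage cost instance* is one in which only $c$ depends on $\omega$. Every such instance satisfies $z_K(X^*)=z_K$. Let

$$\rho(r,K,L)=\sup\ \frac{\mathbb E[z_K(Q_L)]}{z_K},$$

where the supremum is over first-stage cost instances with $\omega\in\mathbb R^r$ and $z_K>0$. Define $\rho^+(r,K,L)$ in the same way for the pool $Q_L\cup\{x(\mathbb E[\omega])\}$.

In Section 3.1 we show that if $r,L\to\infty$ and $\ln K=o(\min\{r,\ln L\})$, then

$$\rho(r,K,L)=\frac{1+o(1)}{1-L^{-1/r}}. \tag{3}$$

For fixed $K$, polynomially many samples therefore leave a ratio of order at least $r/\ln r$. The lower bound needs only $r+2$ binary variables and no recourse.

In Section 3.2 we treat all $K\le\min\{L,2^r\}$. With

$$\Lambda=1+\ln(L/K)+\ln\min\{K,r\}+\sqrt{\ln K}, \tag{4}$$

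we prove $\rho=\Theta(1+r/\Lambda)$ and $\rho^+=\Theta(\min\{K,1+r/\Lambda\})$. Thus (3) does not extend to large candidate sets: for $K=L=2^r$ the ratio is of order $\sqrt r$. For small $K$, one extra solve at the mean improves the worst case more than any polynomial number of samples.

In Section 3.3 we allow random recourse costs. For $K=1$ and uniform distributions, the worst-case ratio is exactly $r+1$, both for one sample and for the whole of $X^*$. With a random right-hand side, it is unbounded already for $r=1$.

*Notation.* We write $[k]=\{1,\dots,k\}$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. The law of $\omega$ is $\nu$, and $\omega'$ is an independent copy of $\omega$.

## 2 Assumptions and preliminary bounds

Two assumptions are in force throughout.

(i) *Log-concavity.* The vector $\omega$ has density $e^{-V}$ on $\mathbb R^r$, where $V$ is convex and $\Omega=\{V<\infty\}$. The maps $c,d,h$ are affine, and $T,W$ are fixed.

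(ii) *Nonnegative costs.* We have $0\le f(\omega,x)<\infty$ on $\Omega\times X$.

Both assumptions are preserved when $X$ is replaced by a nonempty subset, or when $\omega$ is conditioned on a convex set of positive probability. The function $f(\cdot,x)$ is affine in a first-stage cost instance, and concave whenever $h$ is fixed.

Ties in $x(\omega)$ may be broken by any fixed measurable rule. We assume that (2) is solved with the exact expectation. Our lower bounds consequently apply to every rule for selecting from the pool, including sample average approximation.

### 2.1 Log-concave distributions

We use three published facts.

* For nonempty convex sets $A,B$ and $s\in(0,1)$, we have $\nu((1-s)A+sB)\ge\nu(A)^{1-s}\nu(B)^s$ (Prékopa 1973).
* A closed half-space containing $\mathbb E[\omega]$ has probability at least $1/e$. This is Grünbaum's inequality; see Lovász and Vempala (2007).
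* $\operatorname{Var}(V(\omega))\le r$. This bound is due to Nguyen and to Wang; see Fradelizi et al. (2016, Theorem 2.3).

The first fact has the following standard consequence.

**Lemma 1.** *Let $\varphi:\Omega\to[0,\infty)$ be concave and let $\tau>0$.*

*(a) For $\lambda\ge1$, $\nu(\varphi>\lambda\tau)\le\nu(\varphi>\tau)^\lambda$.*

*(b) If $\nu(\varphi>\tau)\le1/2$, then $\mathbb E[\varphi]\le2\tau$.*

*(c) $\mathbb E[\varphi^2]^{1/2}\le5\,\mathbb E[\varphi]$.*

*Proof.* The set $\{\varphi>\tau\}$ contains $\lambda^{-1}\{\varphi>\lambda\tau\}+(1-\lambda^{-1})\Omega$, so Prékopa's inequality gives (a). Under the hypothesis of (b), integrating the tail bound gives

$$\mathbb E[\varphi]\le\tau\Big(1+\int_1^\infty2^{-\lambda}d\lambda\Big)\le2\tau,\qquad \mathbb E[\varphi^2]\le\tau^2\Big(1+\int_1^\infty2\lambda\,2^{-\lambda}d\lambda\Big)\le5\tau^2.$$

If $\mathbb E[\varphi]>0$, Markov's inequality allows $\tau=2\mathbb E[\varphi]$, which gives (c). Otherwise (c) is trivial. $\square$

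The next lemma bounds the effect of moving two scenarios toward each other.

**Lemma 2.** *For $t\in(0,1/2)$ and measurable $\Phi\ge0$,*

$$\mathbb E\big[\Phi\big((1-t)\omega+t\omega',\ t\omega+(1-t)\omega'\big)\big]\le(1-2t)^{-r}\,\mathbb E[\Phi(\omega,\omega')].$$

*Proof.* The linear map $(u,v)\mapsto(u',v')=((1-t)u+tv,\ tu+(1-t)v)$ has determinant $(1-2t)^r$. Convexity gives $e^{-V(u)-V(v)}\le e^{-V(u')-V(v')}$. Substitute this bound in the left-hand integral and change variables. $\square$

### 2.2 A single sample

**Lemma 3.** *Suppose $f(\cdot,x)$ is concave for every $x\in X$. Then*

$$\mathbb E[f(\omega,x(\omega'))]\le(2r+1)\,WS.$$

*If $\omega$ is uniform on a convex body, the factor can be replaced by $r+1$.*

*Proof.* The concave function $f^*$ is differentiable at almost every interior point $v$ of $\Omega$. Fix such a point. The function $f(\cdot,x(v))$ is at least $f^*$ and agrees with it at $v$. Its supergradients at $v$ are therefore supergradients of $f^*$, and so equal $\nabla f^*(v)$. Hence, for $u\in\Omega$,

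$$f(u,x(v))\le f^*(v)+\nabla f^*(v)^\top(u-v)=\lim_{t\downarrow0}\frac{f^*(tu+(1-t)v)-(1-t)f^*(v)}{t}.$$

By concavity, the quotient is at least $f^*(u)\ge0$. Fatou's lemma and Lemma 2 yield

$$\mathbb E[f(\omega,x(\omega'))]\le\lim_{t\downarrow0}\frac{(1-2t)^{-r}-(1-t)}{t}\,WS=(2r+1)\,WS.$$

In the uniform case, the inclusion $tu+(1-t)\Omega\subseteq\Omega$ gives $\mathbb E[f^*(tu+(1-t)\omega')]\le(1-t)^{-r}WS$ for each $u\in\Omega$. The corresponding limit is $(r+1)WS$. $\square$

## 3 Worst-case analysis of the heuristic

Sections 3.1 and 3.2 concern first-stage cost instances. Given a set $\bar X$ of at most $K$ solutions $\bar x^1,\bar x^2,\dots$, write $\ell_i=f(\cdot,\bar x^i)$ and $g=\min_i\ell_i$. The *cell* $\Omega_i$ consists of the scenarios for which $i$ is the least index attaining this minimum. The cells are convex and partition $\Omega$. We put $\pi_i=\nu(\Omega_i)$ and ignore cells of probability zero.

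### 3.1 Small candidate sets

We first bound the chance that one sample competes with a prescribed solution.

**Lemma 4.** *Let $\mu=\mathbb E[\omega]$, $\bar x\in X$, $\alpha>1$ and $\theta=1-1/\alpha$. Then*

$$\Pr\big(f(\mu,x(\omega))\le\alpha f(\mu,\bar x)\big)\ge e^{-1}\theta^{\,r+\sqrt{2r}}.$$

*Proof.* We shrink a set toward a target point, as Blum and Kalai (1999) do for universal portfolios. Put $t=1/\alpha$ and

$$H=\{v\in\Omega:f(v,\bar x)\le f(\mu,\bar x)\}.$$

Grünbaum's inequality gives $\nu(H)\ge1/e$. If $u=t\mu+\theta v$ with $v\in H$, then nonnegativity and optimality of $x(u)$ give

$$t f(\mu,x(u))\le f(u,x(u))\le f(u,\bar x)\le f(\mu,\bar x).$$

It thus suffices to bound $\nu(t\mu+\theta H)$ from below.

Let $\bar V=\mathbb E[V(\omega)]$, so that $V(\mu)\le\bar V$. By convexity and Jensen's inequality,

$$\nu(t\mu+\theta H)\ge\theta^r\int_He^{-V(v)}e^{t(V(v)-\bar V)}dv\ge\theta^r\,\nu(H)\exp\big(t\,\mathbb E[V(\omega)-\bar V\mid\omega\in H]\big).$$

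Apply Cauchy–Schwarz to the covariance of $V(\omega)$ and the indicator of $H$. Since $\operatorname{Var}(V(\omega))\le r$, the conditional expectation is at least $-\sqrt{r(1-\nu(H))/\nu(H)}\ge-\sqrt{2r}$. Finally, $e^{-t}\ge\theta$. $\square$

**Theorem 1.** *Let $\alpha>1$ and $\theta=1-1/\alpha$.*

*(a) For every $r$ there is a first-stage cost instance with $p=r+2$, no recourse variables, and $\omega$ uniform on the unit $\ell_1$-ball, with the following property. For all $K$ and $L$, with probability at least $1-L\theta^r$,*

$$z_K(Q_L)\ge\alpha\big(1-2\sqrt{(\ln K)/r}\big)\,z_K.$$

*(b) For all $r$, $K$ and $L\ge2$,*

$$\rho(r,K,L)\le\alpha+15r\sqrt{\frac{K}{(L-1)\,\theta^{\,r+\sqrt{2r}}}}.$$

*Proof of Theorem 1.* (a) Let $X$ consist of the binary vectors $(x_0,\dots,x_{r+1})$ with $x_0+x_{r+1}=1$ and $x_j\le x_{r+1}$ for $j\in[r]$. Set

$$c_0=1,\qquad c_j=-2\alpha\omega_j\quad(j\in[r]),\qquad c_{r+1}=\alpha\Big(1+\sum_{j\in[r]}\omega_j\Big).$$

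One solution has constant cost $1$. The others have costs $\alpha(1-\sigma^\top\omega)\ge0$, one for each $\sigma\in\{-1,1\}^r$. In particular, $0<z_K\le1$.

The constant solution is optimal only if $\|\omega\|_1\le\theta$, an event of probability $\theta^r$. It is therefore absent from $Q_L$ with probability at least $1-L\theta^r$.

Given $|\omega_1|,\dots,|\omega_r|$, the signs of the coordinates are independent and uniform. Also, $\mathbb E\|\omega\|_2^2=2r/((r+1)(r+2))\le2/r$. For any nonempty set $S$ of at most $K$ sign vectors, the sub-Gaussian maximal inequality gives

$$\mathbb E\Big[\max_{\sigma\in S}\sigma^\top\omega\Big]\le\sqrt{2\ln K}\ \mathbb E\|\omega\|_2\le2\sqrt{(\ln K)/r}. \tag{5}$$

Every candidate set without the constant solution therefore costs at least $\alpha(1-2\sqrt{(\ln K)/r})$.

(b) Let $\bar X$ be optimal, let $\mu_i=\mathbb E[\omega\mid\omega\in\Omega_i]$, and put $\gamma=\theta^{\,r+\sqrt{2r}}$. Then $z_K=\sum_i\pi_i\ell_i(\mu_i)$. Call cell $i$ *served* if $f(\mu_i,x(\omega^l))\le\alpha\ell_i(\mu_i)$ for some $l\le L-1$.

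By Lemma 4 applied within $\Omega_i$, each sample serves cell $i$ with probability at least $\pi_i\gamma/e$. Let $M$ be the union of the unserved cells. Since $se^{-as}\le1/(ea)$ for $a>0$,

$$\mathbb E[\nu(M)]\le\sum_i\pi_ie^{-(L-1)\pi_i\gamma/e}\le\frac{K}{(L-1)\gamma}.$$

Use one serving solution on each served cell, and use $x(\omega^L)$ on $M$. This requires at most $K$ solutions. The served cells contribute at most $\alpha z_K$.

To bound the remainder, let $\varphi(u)=\mathbb E[f(u,x(\omega^L))]$. This function is affine and nonnegative, and $\mathbb E[\varphi]\le3r\,z_K$ by Lemma 3. As $\omega^L$ is independent of $M$, the expected contribution of $M$ is

$$\mathbb E\Big[\int_M\varphi\,d\nu\Big]\le\mathbb E[\nu(M)]^{1/2}\,\mathbb E[\varphi^2]^{1/2}\le15r\,z_K\sqrt{\frac{K}{(L-1)\gamma}},$$

where the last step uses Lemma 1(c). $\square$

**Corollary 1.** *Formula (3) holds along every sequence with $r,L\to\infty$ and $\ln K=o(\min\{r,\ln L\})$.*

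*Proof.* Put $\varepsilon=(\ln L)^{-1/2}$. For $a,s>0$, the ratio $(1-e^{-as})/(1-e^{-s})$ lies between $1$ and $a$. Hence any $\theta$ with $\ln(1/\theta)=(1+o(1))(\ln L)/r$ gives $\alpha=(1+o(1))/(1-L^{-1/r})$.

For the lower bound, take $\theta^r=L^{-1-\varepsilon}$ in Theorem 1(a). For the upper bound, take $\theta^{\,r+\sqrt{2r}}=KL^{\varepsilon-1}$ in Theorem 1(b). The second term there is at most $22r\,e^{-\sqrt{\ln L}/2}=o(r/\ln L)$, and $r/\ln L\le1/(1-L^{-1/r})$. $\square$

For fixed $K$ and $\alpha>1$, the least sample size that guarantees expected ratio $\alpha$ is therefore $(\alpha/(\alpha-1))^{(1+o(1))r}$.

*Remark 1.* The order $r/\ln L$ already occurs for shortest paths with independent arc lengths. Let $a=\lceil\ln(2L)\rceil$ and $r=ab$. Join the source to the sink by a chain of $a$ stages, each with $b$ parallel arcs of independent standard exponential length. Add a direct arc of length $4a/b$.

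The shortest chain path has length $G/b$, where $G$ is a sum of $a$ independent standard exponentials. We have

$$\Pr(G\ge4a)\le2^ae^{-2a}\le e^{-a},\qquad \Pr(G\le a/10)\le(a/10)^a/a!\le e^{-a}.$$

By the first bound, the pool misses the direct arc with probability at least $1/2$. Each fixed chain path has length distributed as $G$. By the second bound, any $L$ such paths are all longer than $a/10$ with probability at least $1/2$. For every $K$, the expected ratio is thus at least $r/(160a)$.

*Remark 2.* Convexity of the support alone gives no bound for finite $L$. In the instance of Theorem 1(a), take $r=K=1$. Use a positive symmetric density on $[-1,1]$ that gives $[-\theta,\theta]$ probability at most $1/(2L)$. The expected ratio is then at least $\alpha/2$, and $\alpha$ is arbitrary.

### 3.2 Large candidate sets and the mean scenario

Theorem 1(b) needs many samples per cell. When $L$ is close to $K$, worse instances exist. The construction behind the next proposition is in Appendix A.

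**Proposition 1.** *There are absolute constants $c_*>0$ and $r_0$ with the following property. For $r\ge r_0$ and $K\le\min\{L,2^r\}$, there is a first-stage cost instance with no recourse variables, with $\omega$ uniform on a polytope and $z_K>0$, such that*

$$\mathbb E[z_K(Q_L)]\ge c_*\frac r\Lambda\,z_K.$$

*In the same instance, every fixed $\hat x\in X$ satisfies*

$$\mathbb E[z_K(Q_L\cup\{\hat x\})]\ge c_*\min\Big\{K,\frac r\Lambda\Big\}\,z_K.$$

To match these bounds, we show that a sampled solution is useful well beyond its own cell.

**Lemma 5.** *Suppose $|\bar X|\le K$ and $\mathbb E[g]\le G$, where $G>0$. For $\alpha\ge4$, let*

$$\Gamma=\max\big\{K^{\min\{1,\alpha/r\}},\ \min\{K,\alpha\}\big\}.$$

*Then*

$$\Pr\big(f(\omega,x(\omega'))\le40\alpha G\big)\ \ge\ \beta:=\frac{\Gamma}{128K}\Big(1-\frac2\alpha\Big)^r.$$

*Proof.* Put $a_i=\mathbb E[\ell_i(\omega)\mid\omega\in\Omega_i]$ and $b_i=\mathbb E[\ell_i(\omega)]$. We have $\sum_i\pi_ia_i\le G$. Lemma 3, with $\bar X$ in place of $X$, gives $\sum_i\pi_ib_i\le3rG$. Define

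$$I=\{i:\ a_i\le4G,\ \ b_i\le12rG,\ \ \pi_i\ge1/(4K)\}.$$

Each condition excludes cells of total probability at most $1/4$, so $\sum_{i\in I}\pi_i\ge1/4$.

For $i\in I$, let $\Omega_i'=\{v\in\Omega_i:\ell_i(v)\le8G\}$ and $F_i(\tau)=\nu(\ell_i\le\tau)$. Markov's inequality gives

$$\nu(\Omega_i')\ge\pi_i/2,\qquad F_i(8G)\ge1/(8K),\qquad F_i(24rG)\ge1/2.$$

We bound $F_i(32\alpha G)$ in two ways. First, $F_i$ is log-concave by Prékopa's inequality. With $s=\min\{1,\alpha/r\}$, this gives

$$F_i(32\alpha G)\ge F_i\big((1-s)8G+24srG\big)\ge(8K)^{-(1-s)}2^{-s}\ge\frac{K^s}{8K}.$$

Second, Lemma 1(a) gives

$$F_i(32\alpha G)\ge F_i(8\alpha G)\ge1-e^{-\alpha/(8K)}\ge\frac{\min\{K,\alpha\}}{16K}.$$

Hence the disjoint union

$$A=\bigcup_{i\in I}\{u\in\Omega:\ell_i(u)\le32\alpha G\}\times\Omega_i'$$

has product measure at least $\Gamma/(128K)$.

Let $t=1/\alpha$, and take $(u,v)\in A$ with $v\in\Omega_i'$. Put $u'=(1-t)u+tv$ and $v'=tu+(1-t)v$. Comparing coefficients shows that $t\,\ell(u')\le\ell(v')$ for every affine $\ell$ that is nonnegative on $\Omega$. Therefore

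$$f(u',x(v'))\le\alpha f(v',x(v'))\le\alpha\ell_i(v')\le\ell_i(u)+\alpha\ell_i(v)\le40\alpha G.$$

The result follows from Lemma 2, with $\Phi$ the indicator of the event in the statement. $\square$

**Theorem 2.** *For $1\le K\le\min\{L,2^r\}$, with $\Lambda$ as in (4),*

$$\rho(r,K,L)=\Theta\Big(1+\frac r\Lambda\Big),\qquad \rho^+(r,K,L)=\Theta\Big(\min\Big\{K,\,1+\frac r\Lambda\Big\}\Big).$$

*The upper bounds hold for all $K\le L$.*

*Proof of Theorem 2.* The lower bounds follow from Proposition 1 and from $\rho,\rho^+\ge1$.

For the upper bounds, put

$$\Lambda_1=\ln(L/K),\qquad \Lambda_2=\max\{\ln\min\{K,r\},\sqrt{\ln K}\}.$$

If both are below $1$, then $\Lambda<4$ and Lemma 3 suffices. Otherwise $\Lambda\le4\max\{\Lambda_1,\Lambda_2\}$. It is therefore enough to prove $\rho=O(1+r/\Lambda_j)$ whenever $\Lambda_j\ge1$.

*The bound in terms of $\Lambda_1$.* Apply Theorem 1(b) with $\alpha=2+12r/\Lambda_1$. Then $\theta\ge e^{-2/\alpha}$ and $\theta^{\,r+\sqrt{2r}}\ge\theta^{3r}\ge e^{-\Lambda_1/2}$. Thus

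$$\rho\le\alpha+22r\,e^{-\Lambda_1/4}=O(1+r/\Lambda_1).$$

*The bound in terms of $\Lambda_2$.* Here $K\ge3$. Take $\alpha=4+8r/\Lambda_2$, so that $(1-2/\alpha)^r\ge e^{-4r/\alpha}\ge e^{-\Lambda_2/2}$.

If $\Lambda_2=\sqrt{\ln K}$, then $\Gamma\ge K^{1/\Lambda_2}=e^{\Lambda_2}$. Otherwise $\min\{K,r\}=e^{\Lambda_2}$, and $\Gamma\ge\min\{K,\alpha\}\ge e^{\Lambda_2}/\Lambda_2$. In both cases,

$$K\beta\ge\frac{e^{\Lambda_2/2}}{128\,\Lambda_2}. \tag{6}$$

We use the first $K$ sampled solutions as the candidate set. Let $\bar X$ be optimal, set $\tau=80\alpha z_K$, and define

$$D_j=\{u\in\Omega: f(u,x(\omega^l))>\tau\ \text{ for all }l\in[j]\},\qquad D_0=\Omega.$$

These sets decrease with $j$, and each is convex.

Fix $\omega^1,\dots,\omega^j$ with $\nu(D_j)>1/2$. The law of $\omega$ conditioned on $D_j$ is log-concave, and $g$ has mean at most $2z_K$ under it. An independent scenario $\omega$ and the next sample $\omega^{j+1}$ both lie in $D_j$ with probability at least $1/4$. Lemma 5, applied to the conditional law with $G=2z_K$, now gives

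$$\mathbb E\big[\nu(D_j)-\nu(D_{j+1})\mid\omega^1,\dots,\omega^j\big]\ge\beta/4.$$

Let $\mathcal B$ be the event $\nu(D_{K-1})>1/2$. It implies $\nu(D_j)>1/2$ for every earlier $j$. Taking expectations and summing over $j=0,\dots,K-2$ gives $1\ge(K-1)\Pr(\mathcal B)\beta/4$. By (6),

$$\Pr(\mathcal B)\le1024\,\Lambda_2e^{-\Lambda_2/2}.$$

Outside $\mathcal B$, apply Lemma 1(b) to the concave function $\min_{l<K}f(\cdot,x(\omega^l))$. The candidate set then costs at most $2\tau$. On $\mathcal B$, use $x(\omega^K)$, which is independent of $\mathcal B$, and apply Lemma 3. Altogether,

$$\rho\le160\alpha+1024(2r+1)\Lambda_2e^{-\Lambda_2/2}=O(1+r/\Lambda_2).$$

*The mean scenario.* Clearly $\rho^+\le\rho$, so it remains to prove $\rho^+\le8K$. For optimal $\bar X$, we have $\nu(g\le2z_K)\ge1/2$. Some $i$ therefore satisfies $\nu(\ell_i\le2z_K)\ge1/(2K)$. Lemma 1(a) gives $\nu(\ell_i>4Kz_K)\le1/e$, and Lemma 1(b) gives $\mathbb E[\ell_i]\le8Kz_K$. Since costs are affine, $x(\mathbb E[\omega])$ minimizes expected cost over $X$. Its expected cost is thus at most $8Kz_K$. $\square$

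### 3.3 Random recourse data

Once $d$ is random, even a pool containing every deterministic optimum can be far from optimal. Let $X^\circ\supseteq X^*$ denote the solutions that minimize (1) for some $\omega\in\mathbb R^r$, inside or outside the support.

**Theorem 3.** *Suppose $h$ is fixed, while $c$ and $d$ may depend on $\omega$.*

*(a) For all $K,L\ge1$, we have $z_K(X^*)\le\mathbb E[z_K(Q_L)]\le(2r+1)z_K$. For uniform distributions, the factor can be replaced by $r+1$.*

*(b) For every $r$ and $\varepsilon>0$, there is an instance with $X=\{0,1\}^{r+1}$, only $d$ random, and $\omega$ uniform on the unit $\ell_1$-ball, such that for all $K$,*

$$0<z_K\le\frac1{r+1}+\varepsilon,\qquad z_K(X^\circ)\ge1-2\sqrt{(\ln K)/r}.$$

*Hence, over uniform distributions, the worst-case ratio of each of the pools $Q_L$, $X^*$ and $X^\circ$ equals $r+1$ for $K=1$. It equals $(1-o(1))(r+1)$ when $\ln K=o(r)$.*

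*Proof of Theorem 3.* Part (a) follows from Lemma 3, because $x(\omega^1)\in Q_L\subseteq X^*$ and $WS\le z_K$.

For (b), let $x_0=1$ buy the right to revise $x_1,\dots,x_r$ after $\omega$ is observed:

$$f(\omega,x)=\varepsilon x_0+\min_y\Big\{\Big(1+\sum_{j\in[r]}\omega_j\Big)y_0-2\sum_{j\in[r]}\omega_jy_j:\ y_0=1,\ \ 0\le y_j\le1,\ \ |y_j-x_j|\le x_0\ \ (j\in[r])\Big\}.$$

If $x_0=0$, the cost is $1-\sigma^\top\omega$ with $\sigma_j=2x_j-1$. If $x_0=1$, the cost is

$$\varepsilon+1-\|\omega\|_1=\varepsilon+\min_{\sigma\in\{-1,1\}^r}(1-\sigma^\top\omega).$$

These formulas hold on all of $\mathbb R^r$, so every member of $X^\circ$ has $x_0=0$. Inequality (5) gives the bound on $z_K(X^\circ)$. Since $\mathbb E\|\omega\|_1=r/(r+1)$, we have $WS=1/(r+1)$, and any solution with $x_0=1$ has expected cost $WS+\varepsilon$. The final assertion follows by letting $\varepsilon\downarrow0$. $\square$

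*Remark 3.* With a random right-hand side, the same device gives an unbounded ratio for every $K$. Let $\omega$ be uniform on $[0,1]$, let $X$ consist of the unit vectors $e_0,\dots,e_{2K}$, and set

$$f(\omega,x)=\varepsilon x_0+\min\Big\{y\ge0:\ y\ge\pm\Big(\omega-\sum_{j\in[2K]}\frac{2j-1}{4K}x_j\Big)-\frac1{4K}-x_0\Big\}.$$

For $j\ge1$, the cost of $e_j$ is the distance from $\omega$ to $[\frac{j-1}{2K},\frac{j}{2K}]$. The cost of $e_0$ is $\varepsilon$. Thus $f^*\equiv0$ and $e_0\notin X^*$. The value $z_K(X^*)$ is positive and independent of $\varepsilon$, whereas $0<z_K\le\varepsilon$.

## 4 Conclusion and future work

For nonnegative costs and log-concave uncertainty, we have quantified both limits of the sufficiency theorem of Aakash et al. (2026). With random first-stage costs and fixed $K$, a constant guarantee requires exponentially many samples, although adding the mean scenario gives ratio $O(K)$. With random recourse costs and fixed $K$, no pool of deterministic optima avoids a worst-case ratio of order $r$.

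We leave open the exact order for $K>\min\{L,2^r\}$ and the corresponding question for profit maximization. It would also be useful to identify the structure that keeps the knapsack and facility location instances tested by Aakash et al. (2026) so far from the worst case.

## Appendix A: Proof of Proposition 1: a worst-case family of instances

The instance has two kinds of solutions. At most $K$ *hidden* solutions together have expected cost $O(1/r)$. In almost every sampled scenario, however, a *decoy* is cheaper than all of them, and that decoy is rarely cheap in a new scenario. Some hidden solutions may still enter the pool, so we also arrange that each is cheap on only a small part of $\Omega$.

### A.1 Polytopes with small caps

The following polytopes are in the spirit of the many-faceted examples of Nazarov (2003). We use the covering theorem of Böröczky and Wintsche (2003): for $q\ge4$ and any acute angle, the unit sphere in $\mathbb R^q$ can be covered by caps of that angular radius so that no point lies in more than $400q\ln q$ caps.

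**Lemma 6.** *For all sufficiently large $q$, there is a set $U_q$ of at most $q^35^q$ unit vectors in $\mathbb R^q$ such that*

$$P_q=\{\xi\in\mathbb R^q:u^\top\xi\le1\ \ \forall u\in U_q\}$$

*is bounded. If $\xi$ is uniform on $P_q$, then for all $u\in U_q$ and $s\in[0,1]$,*

$$\Pr(1-u^\top\xi\le s)\le4q^3\,5^{-q}e^{24qs}. \tag{7}$$

*Proof.* Let $\kappa_q$ be the volume of the unit ball in $\mathbb R^q$, and note that $\kappa_q\le2\kappa_{q-1}$. The spherical cap $\{v:u^\top v\ge\sqrt{24/25}\}$ projects onto a $(q-1)$-dimensional ball of radius $1/5$. Its share of the sphere is therefore at least

$$\frac{\kappa_{q-1}5^{-(q-1)}}{q\kappa_q}\ge\frac{5^{-q}}{2q}.$$

The covering theorem gives a cover by at most $800q^2(\ln q)5^q\le q^35^q$ such caps. Let $U_q$ be their centers. Then $\|\xi\|_2^2\le25/24$ on $P_q$.

If $\|\xi\|_2\le R$ and $u^\top\xi\ge a\ge0$, then

$$\|\xi-au\|_2^2\le R^2-a^2. \tag{8}$$

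With $R^2=25/24$ and $a=1-s$, this gives

$$\operatorname{vol}\{\xi\in P_q:1-u^\top\xi\le s\}\le\kappa_q(1/24+2s)^{q/2}\le\kappa_q24^{-q/2}e^{24qs}.$$

To bound $\operatorname{vol}(P_q)$ from below, let $\gamma=(2q^3)^{-4/q}\in(0,1)$. Start from the ball with $R^2=1+\gamma/24$. By (8), each inequality of $P_q$ removes volume at most $\kappa_q(\gamma/24)^{q/2}$. Since $24+\gamma\ge25\sqrt\gamma$,

$$\operatorname{vol}(P_q)\ge\kappa_q24^{-q/2}\,5^q\big(\gamma^{q/4}-q^3\gamma^{q/2}\big)=\frac{\kappa_q24^{-q/2}\,5^q}{4q^3}.$$

Dividing the two estimates gives (7). $\square$

By scaling, we also have

$$\Pr\Big(\min_{u\in U_q}(1-u^\top\xi)\ge s\Big)=\max\{0,1-s\}^q\qquad(s\ge0). \tag{9}$$

### A.2 The instance

Any finite list of nonnegative affine functions defines a first-stage cost instance: let $X$ be the set of unit vectors, and use the functions as the entries of $c(\omega)$. It thus suffices to list the costs. Assume $r$ is sufficiently large, and put $\delta=1/(20\Lambda)$.

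Write $\omega=(\xi,\eta)$ with independent blocks. The block $\xi$, specified below, has dimension at most $r/2$. The block $\eta$ takes the remaining $r'\ge r/2$ coordinates and is uniform on $P_{r'}$. The decoys have costs

$$\delta(1-u^\top\eta),\qquad u\in U_{r'}.$$

*Case A: $K\le r^4$.* Let $b=\min\{K,\lfloor r/2\rfloor\}$, and let $\xi$ be uniform on $[0,1]^b$. The hidden solutions have costs $(1+b\xi_j)/r$ for $j\in[b]$. Their minimum has mean at most $2/r$.

*Case B: $K>r^4$.* Let $q=\lfloor\log_5(K/r^3)\rfloor$ and $b=\lfloor r/(2q)\rfloor$. Since $r^4<K\le2^r$,

$$\log_5r-1\le q\le\min\{r/2,\Lambda^2\},\qquad r/4\le bq\le r/2,\qquad 5^{-q}\le5r^3/K. \tag{10}$$

In particular, Lemma 6 applies to $q$. Let $\xi=(\xi^1,\dots,\xi^b)$ be uniform on the product of $b$ copies of $P_q$. The hidden solutions have costs

$$\frac1r+1-u^\top\xi^j,\qquad j\in[b],\ u\in U_q.$$

There are at most $bq^35^q\le r^35^q\le K$ of them. By (9), their minimum has mean $1/r+1/(bq+1)\le5/r$.

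In both cases, $\omega$ is uniform on a polytope and all costs are positive almost everywhere. Therefore

$$0<z_K\le5/r. \tag{11}$$

### A.3 Proof of Proposition 1

Every hidden solution costs at least $1/r$. It can be optimal only if every decoy also costs at least $1/r$. By (9),

$$\Pr(x(\omega)\text{ is hidden})\le\max\Big\{0,1-\frac1{\delta r}\Big\}^{r'}\le e^{-1/(2\delta)}=e^{-10\Lambda}. \tag{12}$$

Let $\mathcal X$ be the candidate set selected from $Q_L$ or from $Q_L\cup\{\hat x\}$. Evaluate it at a scenario $\omega$ independent of the samples. We show that each of the following events has probability at most $1/8$.

*Event 1: some decoy in $\mathcal X$ costs at most $\delta/200$.* Condition on the samples and apply (7) with $s=1/200$. Since $|\mathcal X|\le2^r$ and $5e^{-0.12}>4.4$, the probability is at most

$$2^r\cdot4r^3\cdot4.4^{-r/2}.$$

This tends to zero as $r\to\infty$.

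*Event 2: some hidden solution in $Q_L$ costs at most $\delta$.* In Case A, $\ln K\le4\ln\min\{K,r\}$, so $\ln L\le4\Lambda$. By (12), the probability is at most $Le^{-10\Lambda}\le e^{-6\Lambda}$.

In Case B, the samples are independent of $\omega$, so (7), (10) and (12) bound the probability by

$$Le^{-10\Lambda}\cdot4q^35^{-q}e^{24q\delta}\le20r^6\,\frac LK\,e^{-10\Lambda+1.2\Lambda}\le e^{-2.8\Lambda}.$$

The last step uses $\Lambda\ge1+\ln(L/K)+\ln r$. Both bounds are below $1/8$, since $\Lambda\ge1$.

*Event 3: $\hat x$ is hidden and costs at most $\tau$,* where $\tau=b/(8r)$ in Case A and $\tau=\delta$ in Case B. In Case A, this requires $\xi_j\le1/8$ for one fixed $j$. In Case B, (7) bounds the probability by $4q^3(e^{1.2}/5)^q$, which tends to zero by (10).

For the pool $Q_L$, outside Events 1 and 2 every member of $\mathcal X$ costs more than $\delta/200$. For the enlarged pool, outside all three events every member costs more than $\min\{\delta/200,\tau\}$. Each of these outcomes has probability at least $1/2$. With (11), we obtain

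$$\frac{\mathbb E[z_K(Q_L)]}{z_K}\ge\frac{r}{40000\,\Lambda},\qquad \frac{\mathbb E[z_K(Q_L\cup\{\hat x\})]}{z_K}\ge\min\Big\{\frac{r}{40000\,\Lambda},\ \frac{r\tau}{10}\Big\}.$$

In Case A, $r\tau=b/8\ge\min\{K,r\}/24$. In Case B, $r\tau=r/(20\Lambda)$. Both claims therefore hold with $c_*=1/40000$. $\square$
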